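# Exact Joint Statistics of Class Free Entropies in Diffusion Models of Cold Ising Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speciation in a diffusion model is decided by the free entropies that the different classes assign to one noisy sample. For a mixture of one-dimensional Ising models, these are the free entropies of a random-field chain at several temperatures in the same field. We ask what their joint law is, and determine its large deviations exactly in the low-temperature limit, for any number of classes. With $R$ classes, the problem is an eigenvalue problem for a partial differential operator in $R$ variables. We prove that it reduces to a single Riccati equation, whose independent variable is the temperature. The reason is that the transfer matrices at different temperatures generate commuting flows on the noise. We deduce an explicit formula for the variance in the speciation criterion of Achilli, Benedetti, Biroli and Mézard, previously known only at large times, and the exponential rate of every entry of the U-turn attribution matrix. The same equation gives all Rényi divergence rates between symmetric telegraph signals in white noise, and the two-temperature covariance of the continuum random-field Ising chain.

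## 1 Introduction

A diffusion model corrupts a data point $a\in\mathbb R^N$ into $x=ae^{-t}+\sqrt{\Delta_t}\,\mathcal N(0,\mathbb I)$, with $\Delta_t=1-e^{-2t}$, and generates samples by reversing this process. Suppose that the data law is a mixture $\sum_{j=1}^Rw_jP_j$, and write $P_j(x;t)$ for the density of the diffused class $j$. Everything that $x$ says about its class is contained in the $R$ free entropies $\log P_j(x;t)$.

Backward trajectories commit to a class at the speciation transition [2, 3]. Achilli, Benedetti, Biroli and Mézard [1] locate this transition, for two classes $r$ and $s$, by the condition

$$
\mathbb E_r\Big[\log\frac{P_r(x;t)}{P_s(x;t)}\Big]=K\sqrt{\operatorname{Var}_r\Big[\log\frac{P_r(x;t)}{P_s(x;t)}\Big]},\tag{1}
$$

where $x$ comes from class $r$ and $K$ is a confidence level; see also [4]. Their main example is a mixture of Ising chains at different temperatures. They obtain the left side of (1) from a replica integral equation, which is solved numerically. For the right side they have only the leading term at large $t$, and they measure misattribution probabilities by simulation. The large-time term requires $e^{2t}$ to be much larger than the correlation length, so for cold chains it misses a long stretch of the dynamics.

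All these quantities depend on one object: **the joint law of the free entropies of a single noisy chain at several temperatures.** Can it be computed?

Much is known at one temperature. The continuum chain in a centered white-noise field has a free entropy given by Bessel functions [5, 6]. Its variance is also known [6, 7], and its moment generating function is governed by a spectral problem in one variable [8]. The filter matched to the source was solved by Wonham [9], while the mismatched filter has been studied numerically [10]. Rényi divergence rates between hidden Markov models, which involve two parameters at once, are characterized through an operator eigenvalue and evaluated numerically [11]. The obstacle is that $R$ temperatures require $R$ nonlinear filters driven by the same noise.

In this work we remove that obstacle in the low-temperature limit. Theorem 1 expresses the joint moment generating function, for any $R$ and any real exponents, through one first-order differential equation. Theorems 3 and 4 apply it to (1) and to U-turn experiments.

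Several ingredients come from integrable systems. The form of the equation was suggested by Spohn's correspondence between generalized Gibbs ensembles and high-temperature log-gases [12, 13], whose resolvents obey Riccati equations [14]. That correspondence gives variational formulas for lattices with special single-site laws, and our proof does not use it. The flows we use are of the kind introduced by Killip and Vişan [15] and applied to white noise in [16]. The gamma process in our uniqueness proof parallels the Dirichlet spectral measures of [17], and the change of variables there is Sklyanin's [18].

## 2 Bayes attribution for cold Ising chains

Let $P_j(\sigma)\propto\exp(\beta_j\sum_{i<N}\sigma_i\sigma_{i+1})$ on $\{\pm1\}^N$, with distinct $\beta_j>0$ and fixed weights $w_j>0$. Let $\gamma$ be the density of $\mathcal N(0,\Delta_t\mathbb I)$, and set

$$
\lambda=\frac{e^{-2t}}{\Delta_t},\qquad L=N\lambda,\qquad h_i=\frac{e^{-t}x_i}{\Delta_t},\qquad \tanh\beta_j=e^{-2\lambda\kappa_j}.
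$$

Expanding the Gaussian kernel gives

$$
F_j:=\log\frac{P_j(x;t)}{\gamma(x)}=\log Z_j-\frac L2,\qquad Z_j=\sum_\sigma P_j(\sigma)\,e^{\sum_ih_i\sigma_i}.\tag{2}
$$

The Bayes probability of class $j$ is proportional to $w_je^{F_j}$. Under $\gamma$, the fields $h_i$ are independent $\mathcal N(0,\lambda)$ variables. Under class $r$ they are shifted by $\lambda a_i$, with $a\sim P_r$.

By the *low-temperature limit* we mean

$$
\lambda\to0,\qquad L\to\infty,\qquad \kappa_1,\dots,\kappa_R\in(0,\infty)\text{ fixed},
$$

with no constraint on the relative speeds. Thus $\kappa_j\sim e^{2(t-\beta_j)}$, and a sample of class $j$ has about $\kappa_jL$ domain walls. When $\kappa_j$ is small, its domains are visible through the noise. When $\kappa_j$ is large, they are not.

We write $z_j=\kappa_j^2$, and $e_j$ for the coordinate vectors of $\mathbb R^R$. Divided differences are denoted by

$$
f[z,z']=\frac{f(z)-f(z')}{z-z'},\qquad f[z,z]=f'(z).
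$$

## 3 General equation for the joint free entropies

Call a function $\varphi$ on $(0,\infty)$ *admissible* if

$$
\varphi(z)=2z\int_{[0,\infty)}\frac{\rho(d\eta)}{\eta+z}<\infty
$$

for some positive measure $\rho$.

**Theorem 1.** *Let $n\in\mathbb R^R$ and $\bar n=\sum_jn_j$.*

*(i) The equation*

$$
\boxed{\ \varphi'(z)=\frac{\varphi(z)^2-z}{2z}+\sum_{j=1}^Rn_j\,\frac{\varphi(z)-\varphi(z_j)}{z-z_j}\ }\tag{3}
$$

*has exactly one admissible solution $\varphi_n$.*

*(ii) In the low-temperature limit,*

$$
\frac1L\log\mathbb E_\gamma\,e^{\sum_jn_jF_j}\ \longrightarrow\ \Lambda(n)=\frac{\bar n(\bar n-1)}2+\sum_{j=1}^Rn_j\big(\varphi_n(z_j)-\kappa_j\big).\tag{4}
$$

*The function $\Lambda$ is real analytic.*

*(iii) Put $n^0=e_r$ if $x$ comes from class $r$, and $n^0=0$ if $x\sim\gamma$. In the same limit, the vector $F=(F_j)$ satisfies*

$$
L^{-1}\mathbb EF\to\nabla\Lambda(n^0),\qquad L^{-1}\operatorname{Cov}F\to\nabla^2\Lambda(n^0).
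$$

*Moreover, $F/L$ obeys a large deviation principle at speed $L$, whose rate function is the Legendre transform of $\Lambda(n^0+\cdot)$.*

The proof occupies Appendices A and B. The $n_j$ play the role of replica numbers, but no continuation from integers is involved.

When $\bar n=1$, the reference density cancels and the expectation in (4) equals $\int\prod_jP_j(x;t)^{n_j}dx$. In particular, $\Lambda((1-\alpha)e_r+\alpha e_s)/(\alpha-1)$ is the Rényi divergence rate of order $\alpha$ of class $s$ from class $r$.

### 3.1 Structure of the equation

The substitution $\varphi=-2z\psi'/\psi$ turns (3) into the linear equation

$$
(z\psi')'-\frac\psi4=\sum_jn_j\,\frac{z\psi'+\frac12\varphi(z_j)\psi}{z-z_j}.
$$

Each class adds one regular singular point to Bessel's equation. The order remains two.

The mechanism is as follows. Fix both end spins to $-1$, and let $g$ be the magnetization profile at one temperature. Moving the field in the direction $g'$ leaves the partition function unchanged at *every* temperature. Gaussian integration by parts in this direction expresses the second moments of the filters through their first moments. The usual infinite hierarchy of moment equations then closes at the first step.

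## 4 Two simple examples

### 4.1 One replica at each of two temperatures

Take $n=(1,1)$ and $k=\kappa_1+\kappa_2$. At $z=z_j$ the derivatives in (3) cancel, leaving $\varphi(z_j)^2=z_j(1-2\varphi[z_1,z_2])$. Hence $\varphi(z_j)=c\kappa_j$, where $c>0$ and $c^2=1-2c/k$. Formula (4) gives

$$
\Lambda(1,1)=\sqrt{1+k^2}-k.
$$

This can be checked directly. Averaging over the field leaves the product of the two spin chains, which flips at rate $k$, in a uniform unit field. Its $2\times2$ generator has exactly this top eigenvalue.

### 4.2 A centered random field

Let $K_0,K_1$ be the modified Bessel functions, and put

$$
B(z)=\frac{\sqrt z\,K_1(\sqrt z)}{K_0(\sqrt z)}.
$$

Then $B'=(B^2-z)/2z$, and $B$ is the solution of (3) at $n=0$. The first derivatives of $\Lambda$ recover the classical free entropy [5, 6]. The second derivatives give its correlation across temperatures.

**Corollary 2.** *In the low-temperature limit,*

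$$
\frac1L\operatorname{Cov}_\gamma(F_i,F_j)\to1-G_{ij}-G_{ji},\qquad G_{ij}=\frac1{K_0(\kappa_i)^2}\int_{z_i}^\infty K_0(\sqrt\zeta)^2\,B[\zeta,z_j]\,d\zeta .
$$

The proof is in Appendix C. The case $i=j$ is the variance studied in [6, 7].

## 5 Speciation and misattribution in Ising mixtures

### 5.1 Two classes: both sides of the criterion

Fix the source class $r$ and a competitor $s$. Define

$$
\omega(z)=\frac1{\kappa_r+B(z)},\qquad \phi(z)=\kappa_r+(z-z_r)\omega(z),\qquad \psi(z)=\sqrt zK_1(\sqrt z)+\kappa_rK_0(\sqrt z),
$$

and

$$
Q(z)=\frac1{\psi(z)^2}\int_z^\infty\frac{\omega[\zeta,z_s]-\kappa_r\,\omega[z_r,z_s]\,\phi(\zeta)/\zeta}{\zeta-z_r}\,\psi(\zeta)^2\,d\zeta .
$$

The numerator vanishes at $\zeta=z_r$, so the integral is not singular.

**Theorem 3.** *In the low-temperature limit, $L^{-1}\mathbb E_r(F_r-F_s)\to D_{rs}$ and $L^{-1}\operatorname{Var}_r(F_r-F_s)\to V_{rs}$, where*

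$$
D_{rs}=\kappa_s-\kappa_r-(z_s-z_r)\,\omega(z_s)+\kappa_r\big(\omega(z_s)-\omega(z_r)\big),\tag{5}
$$

$$
V_{rs}=2(z_s-z_r)\big[(\kappa_r+z_r-z_s)Q(z_s)-\kappa_rQ(z_r)\big]-\kappa_r\big(\omega(z_s)-\omega(z_r)\big)^2.\tag{6}
$$

The proof is in Appendix C. To leading order, criterion (1) becomes the explicit equation $N\lambda D_{rs}^2=K^2V_{rs}$.

The standard expansions of $K_0$ and $K_1$, at fixed $\kappa_s/\kappa_r$, provide two checks. As $\kappa_r\to0$,

$$
D_{rs}\sim\kappa_s-\kappa_r-\kappa_r\log\frac{\kappa_s}{\kappa_r},\qquad V_{rs}\sim\kappa_r\log^2\frac{\kappa_s}{\kappa_r}.
$$

These are the values for two Poisson processes of domain walls observed without noise. As $\kappa_r\to\infty$,

$$
V_{rs}\sim2D_{rs}\sim\frac{(\kappa_s-\kappa_r)^2}{4\kappa_r\kappa_s(\kappa_r+\kappa_s)}.
$$

This is the low-temperature form of the large-time formulas of [1]. Equations (5) and (6) describe the whole crossover between the two regimes. It takes place at $t=\beta_r+O(1)$, independently of $N$.

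### 5.2 Any number of classes: U-turn probabilities

Diffuse a sample of class $r$ up to time $t$, then run the exact backward process. Label the output by a draw from its Bayes posterior. (The experiments of [1] use the most probable label instead.) The label is $s$ with probability

$$
A_{rs}=\int P_r(x;t)\,\frac{w_sP_s(x;t)}{\sum_jw_jP_j(x;t)}\,dx .
$$

**Theorem 4.** *In the low-temperature limit,*

$$
\frac1L\log A_{rs}\longrightarrow\min_\pi\Lambda(e_r+e_s-\pi),
$$

*where $\pi$ ranges over probability vectors on the $R$ classes.*

*Proof.* Up to factors depending only on the weights, $A_{rs}$ equals $\mathbb E_\gamma\exp\min_j(F_r+F_s-F_j)$. Apply Theorem 1(iii) and Varadhan's lemma [22]. The moment condition holds because the exponent is at most $F_r$ and $\Lambda(2e_r)<\infty$. The limit is

$$
\sup_f\min_\pi\big\{(e_r+e_s-\pi)\cdot f-\Lambda^*(f)\big\}.
$$

The expression is concave and upper semicontinuous in $f$, and affine in $\pi$, which ranges over a compact convex set. The minimax theorem and $\Lambda^{**}=\Lambda$ finish the proof. ∎

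For two classes and $r\ne s$, this is minus the Chernoff information rate. With more classes the formula uses negative replica numbers, which Theorem 1 covers.

## 6 Conclusions

For cold Ising chains, the joint large deviations of all class free entropies follow from the single equation (3). The two sides of the speciation criterion are its first two orders of perturbation around one replica. Misattribution rates are its values at non-integer replica numbers.

At general exponents, (3) characterizes the answer but does not express it through classical special functions. The theorems concern fixed $\kappa_j$ and $L\to\infty$, where the confidence level in (1) is of order $\sqrt L$. Speciation at fixed $K$ corresponds to $\kappa_j\to\infty$. Our formulas match those of [1] there, but we have not proved uniformity in that regime. We make no claim of solvability at fixed temperature and fixed time.

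## Appendix A. Large length analysis

### A.1 Transfer matrices

Let $\sigma(\tau)\in\{\pm1\}$ flip at rate $\kappa$, and let $\langle\cdot\rangle_b$ denote its expectation when $\sigma(0)=b$. For an integrated field $Y$ on $[0,L]$, define

$$
M_{ab}=e^{\kappa L}\big\langle e^{\int\sigma\,dY}\,\mathbf 1_{\sigma(L)=a}\big\rangle_b .
$$

As a function of the right endpoint, each column of $M$ solves

$$
d\Psi_\pm=\pm\Psi_\pm\,dY+\kappa\Psi_\mp\,d\tau .\tag{7}
$$

Unless stated otherwise, $Y$ is a standard Brownian motion and (7) is a Stratonovich equation. We write $M^j$ when $\kappa=\kappa_j$.

We use two approximations. The first truncates the Fourier series of $Y'$. The second freezes $\sigma$ on cells of length $\lambda$. With a uniform initial spin, the second reproduces (2) under $\gamma$, since spins at distance $\lambda$ have correlation $e^{-2\kappa\lambda}$.

In each case, given $\sigma$, the exponent is a centered Gaussian of variance at most $L$. Jensen's inequality therefore gives the following *moment bounds*, uniformly in the approximation. All real moments of all entries are bounded for $L$ in compact subsets of $(0,\infty)$. Positive moments, and negative moments of diagonal entries, remain bounded down to $L=0$.

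The approximate exponents converge in $L^2$ for each $\sigma$. By uniform integrability, expectations of products of real powers and logarithms of entries, or of sums of entries, converge as well.

### A.2 Loss of memory

In this subsection the $\kappa_j$ may be repeated. Put $v(y)=(e^y,1)/(1+e^y)$. Given $y\in[-\infty,\infty]^R$, define $\mathcal N_j>0$ and $y_j(L)$ by $M^jv(y_j)=\mathcal N_j\,v(y_j(L))$. The operators

$$
T_Lf(y)=\mathbb E\Big[\prod_j\mathcal N_j^{n_j}\,f(y(L))\Big]
$$

form a semigroup. Let $\mathcal C$ be the set of positive functions on $\mathbb R^R$ with Lipschitz logarithm.

**Lemma 5.** *For $f,g\in\mathcal C$, as $L\to\infty$:*

1. *$L^{-1}\log T_Lf(y)$ converges to a number $\hat\Lambda(n)$ independent of $f$ and $y$;*
2. *$T_Lf(y)/T_Lg(y)$ converges uniformly in $y$ to a positive constant.*

*Both limits extend to bounded holomorphic functions of $n$ near each real point, locally uniformly in the $\kappa_j$. Along integer $L$, the first convergence also holds for all derivatives in $n$.*

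*Proof.* By (7), $dy_j=2\,dY-2\kappa_j\sinh y_j\,d\tau$. The distance $d$ between two solutions satisfies $d'\le-4\kappa_j\sinh(d/2)$. Hence

$$
d(1)\le e^{-2\kappa_j}d(0).
$$

Also $|\partial_{y_j}\log\mathcal N_j|\le1$. At $L=1$, the quantities $\mathcal N_j^{\pm1}$ and $e^{\pm y_j(1)}$ are bounded, uniformly in $y$, by sums of products of the entries of $M^j$ and their inverses. These bounds have all moments.

Let $\mathcal C_A$ be the cone of positive functions whose logarithm is $A$-Lipschitz in the sup norm. The preceding facts give

$$
T_1\mathcal C_A\subset\mathcal C_{\varrho A+\|n\|_1},\qquad \frac{\sup T_1f}{\inf T_1f}\le C_A\quad(f\in\mathcal C_A),
$$

where $\varrho=\max_je^{-2\kappa_j}<1$. For large $A$, the image of $\mathcal C_A$ thus has finite diameter in the Hilbert metric of $\mathcal C_A$. Birkhoff's theorem says that a linear map with this property is a strict contraction in that metric [19].

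The constant function is interior to the cone in the space $\mathcal B$ of bounded Lipschitz functions. It follows that $T_1$ has a simple leading eigenvalue $e^{\hat\Lambda(n)}$ on $\mathcal B$, a spectral gap, and an eigenfunction bounded away from zero. Since $T_1\mathcal C\subset\mathcal B$, both limits follow for integer $L$. Positivity of the semigroup extends them to all $L$.

The moment bounds make $T_1$ an entire operator-valued function of $n$, and $T_1f$ an entire $\mathcal B$-valued function. By analytic perturbation of a simple isolated eigenvalue [20],

$$
T_1^kf=e^{k\hat\Lambda(n)}\big(c_n(f)+O(\vartheta^k)\big),\qquad\vartheta<1,
$$

uniformly for $n$ in a complex neighborhood, with $c_n(f)\in\mathcal B$ holomorphic and bounded away from zero. This proves the remaining claims. All constants used are locally uniform in the $\kappa_j$. ∎

### A.3 From the continuum to the lattice

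We prove Theorem 1(ii) and (iii) with $\Lambda$ defined by

$$
\Lambda(n)=\hat\Lambda(n)-\frac{\bar n}2-\sum_jn_j\kappa_j .\tag{8}
$$

Appendix B identifies this function with (4).

In the continuum, $Z_j=e^{-\kappa_jL}\mathcal N_j$ with initial point $y=0$. Lemma 5 therefore gives the limits of the generating function, mean and covariance there, along integer lengths.

On the lattice, measure length as $\lambda$ times the number of sites. Fix an integer $L_0$. Cut the chain into $k$ blocks of length $L_0+o(1)$, separated by buffers of length $1+o(1)$. The last block absorbs the remainder and has bounded length.

Summing over the two spins adjacent to a buffer shows that

$$
\big|\log Z_j^{\rm joined}-\log Z_j^{\rm left}-\log Z_j^{\rm right}\big|\le J,\tag{9}
$$

where $J$ is a constant plus the largest absolute logarithm of an entry of the buffer's transfer matrices. The variable $J$ depends only on the buffer fields, and its exponential moments are bounded uniformly in $\lambda$. This remains true under class $r$, because the signal changes the buffer's exponent by a bounded amount.

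Under $\gamma$, blocks and buffers are independent. By (9), $\log\mathbb E_\gamma e^{n\cdot F}$ differs from the sum of its block values by $O(k)$. The same bound holds for means, under $\gamma$ or under class $r$. The constants do not depend on $L_0$.

For covariances, note that partition functions of disjoint intervals are independent even under class $r$. Each is even in its fields, so it depends only on the bond variables $a_ia_{i+1}$ inside its interval and on the noises multiplied by $a_i$.

Join the blocks along a balanced binary tree. At depth $i$ there are at most $2^i$ joining errors (9). They belong to disjoint intervals, so they are independent, and their sum has standard deviation $O(2^{i/2})$. The total error has standard deviation $O(\sqrt k)$.

Now take the low-temperature limit. The block quantities converge by A.1, and $k/L\to1/(L_0+1)$. Letting $L_0\to\infty$ removes the errors and proves the stated limits. The large deviation principle follows from the Gärtner–Ellis theorem [22], since $\Lambda$ is finite and differentiable everywhere.

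## Appendix B. Derivation of the general equation

For $z=\kappa^2$, set

$$
\xi(z)=\frac{M_{+-}}{2\kappa M_{--}},\qquad \check\xi(z)=\frac{M_{-+}}{2\kappa M_{--}},\qquad \mathcal W=\prod_j(M^j_{--})^{n_j},\qquad \tilde{\mathbb E}_L[\cdot]=\frac{\mathbb E[\mathcal W\,\cdot\,]}{\mathbb E\,\mathcal W}.
$$

With initial point $y=-\infty$, we have $M^j_{--}=\mathcal N_j/(1+e^{y_j(L)})$ and $2\kappa_j\xi(z_j)=e^{y_j(L)}$. We may add further temperatures with exponent zero. By Lemma 5, every monomial in the variables $\xi(z)$ then has a limiting expectation as $L\to\infty$, denoted by $\tilde{\mathbb E}$. Put

$$
m(z)=\tilde{\mathbb E}\,\xi(z).
$$

### B.1 An exact identity at finite length

**Lemma 6.** *For every $L>0$, every $n$, and $z\ne\hat z$,*

$$
\tilde{\mathbb E}_L\big[(\check\xi(z)-\xi(z))\,\xi(\hat z)\big]=\tilde{\mathbb E}_L\,\xi[z,\hat z].\tag{10}
$$

*Proof.* First let $h=Y'$ be smooth. Fix the left spin to $-$ and the right spin to $a$. Let $\Psi(\tau)$ be column $-$ of the transfer matrix of $[0,\tau]$, and $\Phi(\tau)$ row $a$ of the transfer matrix of $[\tau,L]$. Then $\Phi_\pm'=\mp h\Phi_\pm-\kappa\Phi_\mp$ and $\Phi\cdot\Psi=M_{a-}$. Define

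$$
g=\frac{\Phi_+\Psi_+-\Phi_-\Psi_-}{M_{a-}}=\frac{\delta\log M_{a-}}{\delta h},\qquad p=\frac{\kappa\Phi_+\Psi_-}{M_{a-}},\qquad q=\frac{\kappa\Phi_-\Psi_+}{M_{a-}}.
$$

Differentiating in $\tau$ gives

$$
g'=2(p-q),\qquad p'=-2hp+zg,\qquad q'=2hq-zg.\tag{11}
$$

The boundary values are:

- at $\tau=0$: $g=-1$ and $q=0$, and also $p=2z\check\xi$ when $a=-$;
- at $\tau=L$ with $a=-$: $(g,p,q)=(-1,0,2z\xi)$;
- at $\tau=L$ with $a=+$: $(g,p,q)=(1,1/(2\xi),0)$.

From now on, $g,p,q$ refer to $z$ and $a=-$. Since $(p+q)'=-hg'$,

$$
\int_0^Lhg'\,d\tau=2z\big(\check\xi(z)-\xi(z)\big).\tag{12}
$$

Let hats refer to $\hat z$ and either right spin $a$. Equations (11) imply

$$
\big(2p\hat q+2q\hat p+zg\hat g\big)'=(z-\hat z)\,\hat g\,g'.
$$

Inserting the boundary values yields

$$
\int_0^L\hat g\,g'\,d\tau=\begin{cases}0,&a=-,\\[2pt] 2z\,\xi[z,\hat z]/\xi(\hat z),&a=+.\end{cases}\tag{13}
$$

The first line also holds for $\hat z=z$, because $g(0)=g(L)$. Thus, in the direction $\delta h=g'$, the derivative of $\mathcal W$ is zero and that of $\xi(\hat z)$ is $2z\,\xi[z,\hat z]$.

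Let $\Pi$ be the orthogonal projection of $L^2[0,L]$ onto trigonometric polynomials of degree at most $k$. Take $h$ standard Gaussian in its range. Because $g(0)=g(L)$, we have $\Pi g'=(\Pi g)'$. This vector field is a constant antisymmetric matrix applied to the gradient of $\log M_{--}$, so it has zero divergence. Finite-dimensional Gaussian integration by parts gives

$$
\mathbb E\Big[\mathcal W\xi(\hat z)\int hg'\Big]=\mathbb E\big[\partial_{\Pi g'}\big(\mathcal W\xi(\hat z)\big)\big].\tag{14}
$$

Replacing $\Pi g'$ by $g'$ on the right produces finitely many errors, each a constant times $\mathcal W\xi(\hat z)\int\hat g\,(1-\Pi)g'$. Since $|\hat g|\le1$, one integration by parts in the Fourier coefficients of $\hat g$ gives

$$
\Big|\int\hat g\,(1-\Pi)g'\Big|\le\|(1-\Pi)\hat g\|_2\,\|g'\|_2\le C_L\,k^{-1/2}\big(1+\|\hat g'\|_2\big)\|g'\|_2 .
$$

By $g'=2(p-q)$ and the moment bounds, all random factors have moments bounded uniformly in $k$. The errors therefore vanish in expectation as $k\to\infty$. Equations (12)–(14) give (10). ∎

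### B.2 Existence

**The function $m$ is a Stieltjes function.** These are the functions $c+\int\rho(d\eta)/(\eta+z)$ with $c\ge0$ and $\rho$ a positive measure on $[0,\infty)$. They form a convex cone, closed under pointwise limits and under $f\mapsto(1/f+\epsilon z)^{-1}$ for $\epsilon>0$ [21, Chapters 2 and 7].

For smooth $h$, equation (7) gives

$$
\partial_L\xi=\tfrac12+2h\xi-2z\xi^2,\qquad \xi|_{L=0}=0 .
$$

The flows of the three terms are a positive translation, a positive dilation, and a map of the form just mentioned. By the Lie–Trotter formula, $\xi$ is a Stieltjes function of $z$. Averaging and taking limits shows that $m$ is one too.

**The two ends decorrelate.** Add two copies of $\kappa=\sqrt z$ to the list of temperatures, with exponents $+1$ and $-1$. If both start at $y=-\infty$, their factors in $\mathcal W$ cancel. If the first starts at $+\infty$ instead, the weight is multiplied by $2\kappa\check\xi(z)$. The limit in Lemma 5 does not depend on the initial point, so

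$$
\frac{\tilde{\mathbb E}_L[\check\xi(z)\xi(\hat z)]}{\tilde{\mathbb E}_L\check\xi(z)}\longrightarrow m(\hat z).
$$

Reversing the interval transposes every $M$ and preserves $\mathcal W$. Hence $\tilde{\mathbb E}_L\check\xi(z)=\tilde{\mathbb E}_L\xi(z)$, and Lemma 6 gives

$$
\tilde{\mathbb E}[\xi(z)\xi(\hat z)]=m(z)m(\hat z)-m[z,\hat z].\tag{15}
$$

This extends to $\hat z=z$ by approaching from both sides, since $\xi$ is positive and nonincreasing in $z$, and $m$ is smooth.

**The moment equation closes.** By (7),

$$
d\xi=2\xi\circ dY+(\tfrac12-2z\xi^2)\,d\tau,\qquad d\log M_{--}=-dY+2z\xi\,d\tau .
$$

Write $\xi_j=\xi(z_j)$, including an additional point $z_0=z$ with $n_0=0$. For a polynomial $f$, Itô's formula and the moment bounds give $\partial_L\mathbb E[\mathcal Wf]=\mathbb E[\mathcal W\mathcal Gf]$, where

$$
\mathcal G=\frac12\Big(2\sum_j\xi_j\partial_j-\bar n\Big)^2+\sum_j\Big(\frac12-2z_j\xi_j^2\Big)\partial_j+2\sum_jn_jz_j\xi_j .
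$$

Taking $f=1$ and letting $L\to\infty$ gives

$$
\hat\Lambda(n)=\frac{\bar n^2}2+2\sum_jn_jz_j\,m(z_j).\tag{16}
$$

Taking also $f=\xi_0$ gives

$$
\tfrac12\,\partial_L\tilde{\mathbb E}_L\xi_0=(1-\bar n)\tilde{\mathbb E}_L\xi_0+\tfrac14-z\,\tilde{\mathbb E}_L\xi_0^2+\sum_jn_jz_j\,\widetilde{\operatorname{Cov}}_L(\xi_0,\xi_j).
$$

The right side converges. Its limit must be zero, because $\tilde{\mathbb E}_L\xi_0$ converges. By (15),

$$
\mathcal R[m](z):=(1-\bar n)m+\tfrac14-z(m^2-m')-\sum_jn_jz_j\,m[z,z_j]=0.\tag{17}
$$

As $z\to\infty$, every term except possibly $zm^2$ is bounded, since $|zm'|\le m$. The constant in the Stieltjes representation of $m$ is therefore zero, and $\varphi=2zm$ is admissible.

Using $\varphi[z,z_j]=2m(z)+2z_jm[z,z_j]$, equation (17) becomes (3). Equations (8) and (16) give (4).

### B.3 Uniqueness

Let $\mu(z)=\int\rho(d\eta)/(\eta+z)$ be any solution of $\mathcal R[\mu]=0$. Choose $z_0>0$ distinct from the other $z_j$, and put $n_0=0$. We construct a positive eigenmeasure of $\mathcal G$ and deduce that $\mu(z_0)=m(z_0)$.

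Let $\Gamma$ be the gamma random measure with shape $\rho$, defined by

$$
\mathbb E\,e^{-\int f\,d\Gamma}=e^{-\int\log(1+f)\,d\rho}.
$$

Let $\nu$ be the law of the vector $\xi_j=\int\Gamma(d\eta)/(\eta+z_j)$, $0\le j\le R$. It has all moments.

For $\theta\in(0,\infty)^{R+1}$,

$$
e^{\theta\cdot\xi}\mathcal Ge^{-\theta\cdot\xi}=\frac{\bar n^2}2+2(\theta\cdot\xi)^2+2\sum_jz_j\theta_j\xi_j^2+2(\bar n-1)\,\theta\cdot\xi-\frac12\sum_j\theta_j+2\sum_jn_jz_j\xi_j .\tag{18}
$$

Put $H(\eta)=1+\sum_j\theta_j/(\eta+z_j)$. Its zeros $-\zeta_k$ interlace with its poles, so they are simple and negative. Hence

$$
1-\frac1{H(\eta)}=\sum_k\frac{c_k}{\eta+\zeta_k},\qquad \sum_kc_k=\sum_j\theta_j .
$$

Let $\mathbb E_\theta$ denote expectation after tilting by $e^{-\theta\cdot\xi}$. Under this tilt, $\Gamma$ still has independent increments, with mean measure $\rho/H$ and variance measure $\rho/H^2$. Therefore

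$$
\mathbb E_\theta[\theta\cdot\xi]=\sum_kc_k\,\mu(\zeta_k),\qquad \mathbb E_\theta\,\xi_j=\mu(z_j)+\sum_kc_k\,\mu[\zeta_k,z_j].
$$

For the quadratic terms, write $H=H(\eta)$ and $\tilde H=H(\tilde\eta)$. We have the rational identity

$$
\frac1{H\tilde H}\Big[(H-1)(\tilde H-1)+\sum_j\frac{z_j\theta_j}{(\eta+z_j)(\tilde\eta+z_j)}\Big]=\sum_k\frac{c_k\zeta_k}{(\eta+\zeta_k)(\tilde\eta+\zeta_k)},
$$

because both sides equal the divided difference of $\eta\mapsto\eta(1-1/H(\eta))$. Integrating against $\rho\otimes\rho$ plus a copy of $\rho$ on the diagonal gives

$$
\mathbb E_\theta\Big[(\theta\cdot\xi)^2+\sum_jz_j\theta_j\xi_j^2\Big]=\sum_kc_k\zeta_k\,(\mu^2-\mu')(\zeta_k).
$$

The tilted expectation of (18) is thus

$$
\Lambda_\mu-2\sum_kc_k\,\mathcal R[\mu](\zeta_k)=\Lambda_\mu,\qquad\text{where }\ \Lambda_\mu=\frac{\bar n^2}2+2\sum_jn_jz_j\,\mu(z_j).
$$

The tempered distribution $f\mapsto\nu(\mathcal Gf-\Lambda_\mu f)$ is supported in the closed positive orthant and has zero Laplace transform. It therefore vanishes. By a cutoff argument, $\nu(\mathcal Gf)=\Lambda_\mu\nu(f)$ for every smooth $f$ on that orthant whose derivatives up to order two grow at most polynomially.

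The semigroup generated by $\mathcal G$ is

$$
S_Lf(\xi)=\mathbb E\Big[\prod_j\big(M^j_{--}+2\kappa_j\xi_jM^j_{-+}\big)^{n_j}f(\xi(L))\Big],\qquad 2\kappa_j\xi_j(L)=\frac{M^j_{+-}+2\kappa_j\xi_jM^j_{++}}{M^j_{--}+2\kappa_j\xi_jM^j_{-+}} .
$$

For polynomial $f$, the moment bounds show that $S_Lf$ is smooth with polynomially bounded derivatives, locally uniformly in $L\ge0$. Itô's formula gives $\partial_LS_Lf=\mathcal GS_Lf$, and hence $\nu(S_Lf)=e^{\Lambda_\mu L}\nu(f)$. In particular, for all $L$,

$$
\mu(z_0)=\nu(\xi_0)=\frac{\nu(S_L\xi_0)}{\nu(S_L1)} .
$$

In the variables $e^{y_j}=2\kappa_j\xi_j$, the operator $S_L$ is the conjugate of $T_L$ by $\prod_j(1+e^{y_j})^{n_j}$. Lemma 5 shows that $S_L\xi_0/S_L1\to m(z_0)$ uniformly. Thus $\mu(z_0)=m(z_0)$, and by continuity $\mu=m$. This completes the proof of Theorem 1. ∎

## Appendix C. Means and variances

### C.1 Expansion in the replica numbers

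By Lemma 5, both $m(z)$ and $m'(z)=m(z)^2-\tilde{\mathbb E}\xi(z)^2$ are holomorphic and bounded in $n$ near any real point, locally uniformly in $z$. We may therefore expand (3) in $n$, and the coefficients are $C^1$ in $z$.

The following observation selects the correct solution at each order. Suppose that, on a half-line $[Z,\infty)$ with $Z\ge1$,

$$
\delta'=a\delta+\epsilon,\qquad a(z)\ge c/\sqrt z,\qquad |\epsilon(z)|\le\epsilon_0,\qquad \delta(z)=O(z),
$$

where $c>0$. Then

$$
\delta(z)=-\int_z^\infty\epsilon(\zeta)\,e^{-\int_z^\zeta a}\,d\zeta,\qquad\text{so}\qquad|\delta(z)|\le C\epsilon_0\sqrt z.\tag{19}
$$

Admissible functions are analytic, and satisfy $0\le\varphi(z)\le z\varphi(1)$ for $z\ge1$.

At $n=0$, the function $B\sim\sqrt z$ solves (3). Apply (19) to $\varphi_0-B$, with $a=(\varphi_0+B)/2z$ and $\epsilon=0$. Analytic continuation gives $\varphi_0=B$ everywhere.

At $n=e_r$, normalization of $P_r(x;t)$ gives $\Lambda(e_r)=0$, so $\varphi_{e_r}(z_r)=\kappa_r$. The function $\phi=(\kappa_rB+z)/(\kappa_r+B)$ has the same value at $z_r$. From $B'=(B^2-z)/2z$ one finds

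$$
(z-z_r)\,\omega'=\frac{\phi^2-z}{2z},\qquad \phi=-\frac{2z\psi'}\psi .
$$

The first identity says that $\phi$ solves (3). Since $\phi\sim\sqrt z$, (19) applies with $a=(\varphi_{e_r}+\phi)/2z+1/(z-z_r)$ and $\epsilon=0$. Hence $\varphi_{e_r}=\phi$.

For $n$ near $n^0\in\{0,e_r\}$, subtract the equations (3) at $n$ and $n^0$. On a half-line beyond all the $z_j$, the difference $\varphi_n-\varphi_{n^0}$ satisfies the hypotheses of (19) with $\epsilon_0=O(|n-n^0|)$. Every first-order coefficient is therefore $O(\sqrt z)$ at infinity.

### C.2 Proof of Corollary 2

Let $u_j=\partial_{n_j}\varphi_n|_{n=0}$. Equation (3) gives $u_j'=Bu_j/z+B[z,z_j]$, that is,

$$
\big(K_0(\sqrt z)^2u_j\big)'=K_0(\sqrt z)^2\,B[z,z_j].
$$

The growth bound removes the boundary term at infinity, so $u_j(z_i)=-G_{ij}$. By (4), $\partial_i\partial_j\Lambda(0)=1+u_j(z_i)+u_i(z_j)$. Theorem 1(iii) concludes. ∎

### C.3 Proof of Theorem 3

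Take $n=(1-\alpha)e_r+\alpha e_s$, and write $\varphi_n=\phi+\alpha\phi_1+\alpha^2\phi_2+O(\alpha^3)$. By Theorem 1(iii), the limits in Theorem 3 exist and

$$
\Lambda(n)=-\alpha D_{rs}+\tfrac12\alpha^2V_{rs}+O(\alpha^3).
$$

Put $\chi(z)=\phi_1[z,z_r]$. Formula (4) gives

$$
-D_{rs}=\phi_1(z_r)+\phi(z_s)-\kappa_s,\qquad \tfrac12V_{rs}=\phi_2(z_r)+(z_s-z_r)\chi(z_s).\tag{20}
$$

At $z=z_r$, equation (3) reads

$$
\frac{\varphi_n(z_r)^2-z_r}{2z_r}=\alpha\big(\varphi_n'(z_r)-\varphi_n[z_r,z_s]\big).
$$

Since $\phi[z,z_r]=\omega(z)$, its first two orders are

$$
\phi_1(z_r)=\kappa_r\big(\omega(z_r)-\omega(z_s)\big),\qquad \phi_2(z_r)=\kappa_r\big(\chi(z_r)-\chi(z_s)\big)-\frac{\phi_1(z_r)^2}{2\kappa_r}.\tag{21}
$$

The first of these, inserted in (20), proves (5).

At a general point, the first order of (3) is

$$
\phi_1'=\frac{\phi\,\phi_1}z+\chi+\phi[z,z_s]-\omega .
$$

Substitute $\phi_1=\phi_1(z_r)+(z-z_r)\chi$ and $\phi[z,z_s]=\omega(z)+(z_s-z_r)\,\omega[z,z_s]$. Using (21), we obtain

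$$
\chi'-\frac\phi z\,\chi=(z_s-z_r)\,\frac{\omega[z,z_s]-\kappa_r\,\omega[z_r,z_s]\,\phi(z)/z}{z-z_r}\qquad(z\ne z_r).
$$

The left side is $\psi^{-2}(\psi^2\chi)'$. The function $\chi$ is continuous at $z_r$, and $\psi^2\chi\to0$ at infinity by C.1. Hence $\chi=-(z_s-z_r)Q$. Substitution in (20) and (21) gives (6). ∎
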